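\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newenvironment{proof}{\medskip\noindent{\it Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{Elementary analyses of standard pairs of primal and dual minimum cost
flow problems on acyclic tournament graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard pairs of a unimodular integer program correspond to its dual
feasible bases. For minimum cost flow on the acyclic tournament graph with $d$
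vertices, Ishizeki, Nakayama and Imai showed by Gr\"obner basis methods that the
number of standard pairs has minimum $1$ and maximum
$\frac1d\binom{2(d-1)}{d-1}$ for the primal problem, and is at least
$2^{\lfloor (d-1)/6\rfloor}$ for the dual problem. We give short proofs which
need no Gr\"obner bases. The dual bound, whose original proof is by far the
longest, follows by rerouting flow in arc-disjoint triangles, and its exponent
improves to $\lfloor (d-1)/2\rfloor$. A second rerouting argument determines the
exact minimum for the dual problem. It is at least $4^{d-1}/d^2$, with equality
when $d$ is a power of two.
\end{abstract}

\section{Introduction}

A family of integer programs with a fixed matrix and cost vector can be studied
through an initial ideal of a toric ideal. A Gr\"obner basis describes the
non-optimal solutions~\cite{CT,Stu}, and the standard pairs describe the optimal
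ones~\cite{HT99}. The number of standard pairs, called the arithmetic degree,
bounds the number of linear systems to be solved for any one program of the
family. For a unimodular matrix it is the number of dual feasible bases.

Ishizeki, Nakayama and Imai~\cite{INI} studied this number for minimum cost flow
on the acyclic tournament graph with $d$ vertices. Their main result has a
primal half and a dual half (Table~\ref{tab}). For the primal problem they find
the minimum and the maximum from explicit Gr\"obner bases, a general volume
formula, and a volume computed by Gelfand, Graev and
Postnikov~\cite{GGP}.\footnote{An article in \emph{J. Oper. Res. Soc. Japan}
\textbf{48} (2005), no.~3, treats the same problems, and transportation
problems, by this approach. Only its abstract was available to us, so our
comparisons refer to~\cite{INI}.} For the dual problem they find
$\lfloor (d-1)/6\rfloor$ arcs which can be included in or excluded from a
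feasible tree independently~\cite[Theorem~5.7]{INI}. That proof is an induction
with two auxiliary lemmas and a case analysis of the cutset binomials in a
reduced Gr\"obner basis.

Feasible trees have also been studied as vertices of flow polytopes. If the
first $d-1$ supplies are positive, the polytope is combinatorially a product of
simplices with $(d-1)!$ vertices~\cite{MMR}, and Dugan~\cite{Dug} counts the
faces when these supplies are non-negative. The bound of~\cite{INI} allows
supplies of both signs. We know of no other proof in that generality, and of no
earlier determination of the exact minimum.

Our proof works with the flow itself. Send everything along the path
$1\to2\to\cdots\to d$, and group the arcs of the path in consecutive pairs. In
each pair, the arc with less flow can be emptied by moving its flow to the arc
which bypasses the pair. This is an ordinary network simplex pivot, and the
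pivots for different pairs do not interact. Hence there are at least
$2^{\lfloor (d-1)/2\rfloor}$ feasible trees.

Section~2 gives the definitions. Section~3 proves the known correspondence
between standard pairs and bases (Lemma~\ref{lem:bases}) and the volume formula
(Theorem~\ref{thm:vol}). Section~4 treats the primal problem by counting degree
sequences, without volumes. Section~5 proves the dual bound
(Theorem~\ref{thm:dual}) and then finds the exact minimum
(Theorem~\ref{thm:exact}). Sections~4 and~5 are independent, and neither uses
Theorem~\ref{thm:vol}. We assume only textbook facts on linear programming,
network matrices and Catalan numbers, and no result of~\cite{INI}.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Arithmetic degree & In \cite{INI} & Here\\
\hline
Primal, minimum & $1$ (Theorem 4.14) & same (Theorem~\ref{thm:min})\\
Primal, maximum & Catalan number (Theorem 4.15) & same (Theorem~\ref{thm:max})\\
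\hline
Dual, lower bound\rule{0pt}{2.6ex} & $2^{\lfloor (d-1)/6\rfloor}$ (Theorem 5.7)
 & $2^{\lfloor (d-1)/2\rfloor}$ (Theorem~\ref{thm:dual})\\
Dual, minimum & not determined & $\mu_d\ge 4^{d-1}/d^2$ (Theorem~\ref{thm:exact})\\
\hline
\end{tabular}
\caption{Numbers of standard pairs on the acyclic tournament graph with $d$ vertices.}
\label{tab}
\end{table}

\section{Toric ideals and standard pairs}

Let $A\in\ZZ^{m\times n}$ and $c\in\RR^n$, and let $\NN=\{0,1,2,\dots\}$. The
\emph{fiber} of $u\in\NN^n$ is $\{v\in\NN^n\mid Av=Au\}$. We call $u$
\emph{optimal} if it minimizes the cost $c\cdot v$ on its fiber, and write
$\cO_c$ for the set of optimal vectors. The cost $c$ is \emph{generic} if every
fiber contains exactly one optimal vector.

The \emph{toric ideal} of $A$ is $I_A=\langle x^u-x^v\mid Au=Av\rangle$. The
\emph{initial form} of a polynomial is the sum of its terms of largest cost, and
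the initial forms of the elements of $I_A$ generate the \emph{initial ideal}
$in_c(I_A)$. For generic $c$, this ideal is spanned by the monomials $x^u$ with
$u\notin\cO_c$ (cf.~\cite{Stu}). Indeed, these monomials span an ideal, and each
is the initial form of some $x^u-x^v\in I_A$. Conversely, the coefficients of
$f\in I_A$ sum to zero on each fiber. So an optimal term of $f$ is accompanied
by a more expensive one, and does not appear in the initial form.

For $\sigma\subseteq\{1,\dots,n\}$, let $\NN^\sigma$ be the set of vectors of
$\NN^n$ supported in $\sigma$. Consider the sets $a+\NN^\sigma\subseteq\cO_c$
with $\supp(a)\cap\sigma=\emptyset$. If $a+\NN^\sigma$ is maximal among them
under inclusion, then $(x^a,\sigma)$ is a \emph{standard pair} of $in_c(I_A)$.
The number of standard pairs is the \emph{arithmetic degree}~\cite{STV}.

\section{Standard pairs for unimodular matrices}

Let $A$ have rank $m$ and be \emph{unimodular}, which means that its non-zero
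maximal minors have the same absolute value. A \emph{basis} is a set $\sigma$ of
$m$ column indices such that the submatrix $A_\sigma$ is invertible. By Cramer's
rule, $A_\sigma^{-1}A$ is then integral. The \emph{reduced cost} $c^\sigma$ is
the unique vector of the form $c-yA$ which vanishes on $\sigma$, and $\sigma$ is
\emph{dual feasible} if $c^\sigma\ge0$.

Call $c$ \emph{bounded} if $c\cdot v\ge0$ for all $v\ge0$ in $\ker A$.
Non-negative costs are bounded. So are generic costs, since an offending $v$
could be taken integral, and then the fiber of $0$ would have no optimal vector.
We use the existence of optimal bases in linear programming~\cite{Sch} in the
following form.
\begin{description}
\item[(LP)] If $c$ is bounded, every $b\in\cone(A)$ lies in $\cone(A_\sigma)$
for some dual feasible basis $\sigma$.
\end{description}
The next lemma is well known (see~\cite{Stu,HT03}). We include a direct proof.

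\begin{lem}\label{lem:bases}
Let $c$ be bounded.
\begin{description}
\setlength{\itemsep}{0pt}
\item[(i)] $c$ is generic if and only if $c^\sigma_e>0$ for every dual feasible
basis $\sigma$ and every $e\notin\sigma$.
\item[(ii)] If $c$ is generic, the standard pairs of $in_c(I_A)$ are the pairs
$(1,\sigma)$ with $\sigma$ a dual feasible basis.
\end{description}
\end{lem}

\begin{proof}
The costs $c$ and $c^\sigma$ differ by a constant on each fiber, so
$\NN^\sigma\subseteq\cO_c$ for dual feasible $\sigma$. Every fiber meets one of
these sets $\NN^\sigma$, by (LP) and the integrality of $A_\sigma^{-1}A$.

(i) If $c^\sigma$ is positive outside $\sigma$, a vector of $\NN^\sigma$ is the
only one in its fiber with reduced cost zero. Thus the condition is sufficient.
If $c^\sigma_e=0$ for some $e\notin\sigma$, take a non-zero integer vector of
$\ker A$ supported in $\sigma\cup\{e\}$. Its positive and negative parts are two
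optimal vectors in one fiber.

(ii) By uniqueness of optima, $\cO_c$ is the union of the sets $\NN^\sigma$
above. If $a+\NN^\tau\subseteq\cO_c$, one of them contains the sum of $a$ and
the indicator vector of $\tau$, and hence all of $a+\NN^\tau$. None of them
contains another, since all bases have the same size.
\end{proof}

For $e\notin\sigma$, the number $c^\sigma_e$ is a non-zero linear form in $c$.
Hence every bounded cost outside finitely many hyperplanes is generic, and a
small change of $c$ preserves the signs of all non-zero reduced costs.

The next formula is~\cite[Theorem~3.3]{INI}, where it is credited to Hibi and
Ohsugi. The proof below is the usual triangulation argument, without
homogenization. Volume is normalized by the lattice $\ZZ A$, so that the simplex
$Q_\sigma=\conv(0,A_\sigma)$ has volume $1$ for every basis $\sigma$.

\begin{thm}\label{thm:vol}
The maximum arithmetic degree of $in_c(I_A)$ over generic $c$ is the normalized
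volume of $Q=\conv(0,A)$.
\end{thm}

\begin{proof}
Let $c$ be generic and $\sigma$ dual feasible. For $b$ in the interior of
$Q_\sigma$, the program $\min\{c\cdot x\mid Ax=b,\ x\ge0\}$ has a unique optimum
by Lemma~\ref{lem:bases}(i), and its support is $\sigma$. So these simplices
have disjoint interiors in $Q$, which gives the upper bound.

Now choose a generic $c$ so close to $\mathbf1=(1,\dots,1)$ that each basis dual
feasible for $c$ is dual feasible for $\mathbf1$. Any $b\in Q$ equals $Ax$ for
some $x\ge0$ with $\mathbf1\cdot x\le1$. The basis $\sigma$ which (LP) gives for
$c$ and $b$ is also optimal for the cost $\mathbf1$, so $b\in Q_\sigma$. Thus
the simplices cover $Q$.
\end{proof}

\section{Standard pairs of the primal minimum cost flow problems}

Let $G_d$ have vertices $1,\dots,d$ and an arc $(i,j)$ from $i$ to $j$ whenever
$i<j$. Let $A$ be its incidence matrix, with columns $e_i-e_j$, after deletion
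of the redundant last row. This matrix is totally unimodular and its bases are
the spanning trees. Every cost is bounded, because $G_d$ is acyclic.

A spanning tree $T$ determines a \emph{potential} $y\in\RR^d$ with $y_d=0$ and
$y_i-y_j=c_{ij}$ on $T$. It is dual feasible when $y_i-y_j\le c_{ij}$ on all
arcs. If moreover $c$ is generic, equality holds exactly on $T$ by
Lemma~\ref{lem:bases}(i).

\begin{thm}[\cite{INI}]\label{thm:min}
The minimum arithmetic degree of $in_c(I_A)$ over generic $c$ is $1$.
\end{thm}

\begin{proof}
There is always a standard pair, since $0\in\cO_c$. Give cost $0$ to the arcs of
the path $P=\{(i,i+1)\mid 1\le i<d\}$, and cost $1$ to the others. Every flow
can be rerouted along $P$ in exactly one way. So $c$ is generic and
$\cO_c=\NN^P$.
\end{proof}

For the maximum we show that a dual feasible tree is determined by its
out-degrees. For bipartite graphs this idea appears in Balinski's
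signatures~\cite{Bal,BR} and in Postnikov's degree vectors~\cite[Section~12]{Pos}.
The trees which attain the bound are the non-crossing alternating trees
of~\cite{GGP}, also used in~\cite{INI}.

\begin{thm}[\cite{INI}]\label{thm:max}
The maximum arithmetic degree of $in_c(I_A)$ over generic $c$ is the Catalan
number $C_{d-1}=\frac1d\binom{2(d-1)}{d-1}$.
\end{thm}

\begin{proof}
Let $T\ne T'$ be dual feasible trees with potentials $y$ and $y'$. Then $z=y'-y$
is not constant. We have $z_i\le z_j$ for $(i,j)\in T$ and $z_i\ge z_j$ for
$(i,j)\in T'$, with equality in either case exactly when the arc is in both
trees. Let $U$ be the set where $z$ is largest. Every arc of $T$ with tail in
$U$ has $z_i=z_j$, and so is in $T'$. Since $T'$ is connected, it also has an
arc with exactly one end in $U$. This end is the tail, and the arc is not in
$T$. Thus $T$ and $T'$ have different out-degree sequences.

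The out-degrees $o_i$ of a spanning tree sum to $d-1$. For $1\le k<d$, the arcs
with tail greater than $k$ form a forest on $d-k$ vertices, so
$o_1+\dots+o_k\ge k$. Taking $o_k$ up-steps and then one down-step, for
$k=1,\dots,d-1$, encodes the sequence as a Dyck path of length $2(d-1)$. Hence
there are at most $C_{d-1}$ dual feasible trees.

To attain the bound, build trees on an interval $[p,q]$ recursively. If $p=q$,
take the single vertex. Otherwise choose $k$ with $p\le k<q$, build trees on
$[p,k]$ and $[k+1,q]$, and join them by $(p,q)$. Deleting $(p,q)$ recovers the
choices, so the Catalan recurrence gives $C_{d-1}$ trees on $[1,d]$.

Let $c_{ij}=-d^{\,j-i}$, let $T$ be one of these trees, and let $(i,j)\notin T$.
Let $[p,q]$ be the interval whose splitting separates $i$ from $j$, and put
$\ell=q-p$, so that $j-i<\ell$. The path in $T$ from $i$ to $j$ uses $(p,q)$
forwards, together with at most $d-2$ shorter arcs. Therefore
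\[
y_i-y_j\le -d^{\ell}+(d-2)d^{\ell-1}<-d^{\ell-1}\le c_{ij}.
\]
These strict inequalities persist for a nearby generic cost, for which all
$C_{d-1}$ trees are dual feasible. (The cost can be made positive by adding a
large multiple of $j-i$ to $c_{ij}$, which changes no reduced cost.)
\end{proof}

\section{Standard pairs of the dual minimum cost flow problems}

Let $b_1,\dots,b_d$ be supplies with sum zero, and put $s_k=b_1+\dots+b_k$.
Summing the conservation equations over the first $k$ vertices gives the
equivalent system
\begin{equation}\label{eq:cut}
\sum_{i\le k<j}x_{ij}=s_k\qquad(1\le k<d).
\end{equation}
Each spanning tree $T$ supports exactly one solution, the \emph{flow of $T$}. We
call $T$ \emph{feasible} if its flow is non-negative. Let $\tb$ be the flow of
the path $P=\{(k,k+1)\mid 1\le k<d\}$, so that $\tb_{k,k+1}=s_k$. The system has
a non-negative solution exactly when $s\ge0$. This is the hypothesis
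of~\cite[Theorem~5.7]{INI}, and we assume it from now on.

Write the matrix of (\ref{eq:cut}) as $(M\ I)$, with the arcs of $P$ last. The
dual problem of~\cite{INI} has cost vector $\tb$ and matrix
$B=(I\ \ {-M^{\rm T}})$. This is the fundamental circuit matrix of $P$. It is
totally unimodular, and its bases are the complements $\overline T$ of the
spanning trees $T$.

\begin{prop}\label{prop:trees}
The vector $\tb$ is generic if and only if the flow of every feasible tree is
positive on all arcs of that tree. In this case the standard pairs of
$in_{\tb}(I_B)$ are the pairs $(1,\overline T)$ with $T$ feasible.
\end{prop}

\begin{proof}
Since $(M\ I)B^{\rm T}=0$, every vector $\tb-yB$ solves (\ref{eq:cut}). So the
reduced cost for the basis $\overline T$ is the flow of $T$. Apply
Lemma~\ref{lem:bases}.
\end{proof}

\subsection{Lower bound for the arithmetic degree}

The next theorem is~\cite[Theorem~5.7]{INI}, with $\lfloor (d-1)/2\rfloor$ in
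place of $\lfloor (d-1)/6\rfloor$. Genericity is a standing assumption there.

\begin{thm}\label{thm:dual}
Let $\tb\ge0$ be generic. There is a set $S\subseteq\{1,\dots,d-1\}$ of size
$\lfloor (d-1)/2\rfloor$ such that every $\sigma\subseteq S$ has a spanning tree
$T_\sigma$ with these properties:
\begin{description}
\setlength{\itemsep}{0pt}
\item[(A)] for $i\in S$, the arc $(i,i+1)$ is in $T_\sigma$ if and only if
$i\notin\sigma$;
\item[(B)] $(1,\overline{T_\sigma})$ is a standard pair of $in_{\tb}(I_B)$.
\end{description}
In particular, there are at least $2^{\lfloor (d-1)/2\rfloor}$ standard pairs.
\end{thm}

\begin{proof}
For $1\le t\le\lfloor (d-1)/2\rfloor$, the triangles on $\{2t-1,2t,2t+1\}$ are
arc-disjoint. Choose $i_t\in\{2t-1,2t\}$ with $s_{i_t}=\min(s_{2t-1},s_{2t})$,
and let $S$ be the set of the $i_t$.

Given $\sigma\subseteq S$, form $T_\sigma$ from $P$ by replacing $(i_t,i_t+1)$
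with $(2t-1,2t+1)$ for each $i_t\in\sigma$. Each triangle keeps two sides, so
$T_\sigma$ is a spanning tree, and it satisfies (A).

Start from the flow $\tb$. For each $i_t\in\sigma$, subtract $s_{i_t}$ on
$(2t-1,2t)$ and on $(2t,2t+1)$, and add $s_{i_t}$ on $(2t-1,2t+1)$. The result
solves (\ref{eq:cut}), is non-negative by the choice of $i_t$, and is supported
in $T_\sigma$. So $T_\sigma$ is feasible, and Proposition~\ref{prop:trees}
gives (B).
\end{proof}

\begin{exmp}
Let $b=(4,5,-1,-6,-2)$. Then $s=(4,9,8,2)$ and $S=\{1,4\}$. The four flows are
obtained by choosing independently
\[
(x_{12},x_{23},x_{13})\in\{(4,9,0),\ (0,5,4)\},\qquad
(x_{34},x_{45},x_{35})\in\{(8,2,0),\ (6,0,2)\}.
\]
\end{exmp}

\subsection{The minimum arithmetic degree}

The bounds of~\cite{INI} on the arithmetic degree are now proved. To get a sharp
bound, observe that the arc of $P$ with the least flow can be emptied through
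any arc which bypasses it. Define
\[
\mu_1=1,\qquad \mu_d=\min_{1\le k<d}k(d-k)\,\mu_k\,\mu_{d-k}.
\]
The first values are $1,1,2,4,12,32,96,256$.

\begin{thm}\label{thm:exact}
The minimum arithmetic degree of $in_{\tb}(I_B)$ over generic $\tb\ge0$ is
$\mu_d$, and it is attained by an integer vector. Moreover
$\mu_d\ge4^{d-1}/d^2$, with equality when $d$ is a power of two.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:trees} we must count feasible trees. Each assertion is
proved by induction on $d$, the case $d=1$ being trivial.

\emph{Lower bound.} We show that every $s\ge0$, generic or not, has at least
$\mu_d$ feasible trees. Choose $k$ with $s_k$ least. Take any of the $k(d-k)$
arcs $(i,j)$ with $i\le k<j$, and send $s_k$ along it. What remains of the
right-hand side of (\ref{eq:cut}) is $s_l-s_k$ for $i\le l<j$, and $s_l$
otherwise. This is non-negative and vanishes at $l=k$, so it defines separate
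problems on $[1,k]$ and $[k+1,d]$. They have at least $\mu_k$ and $\mu_{d-k}$
feasible trees. Joining one of each by $(i,j)$ gives a feasible tree for $s$,
whose only arc between the two intervals is $(i,j)$. Thus we obtain at least
$k(d-k)\mu_k\mu_{d-k}\ge\mu_d$ distinct feasible trees.

\emph{Attainment.} Let $k$ attain the minimum defining $\mu_d$. Take generic
right-hand sides $s'$ on $[1,k]$ and $s''$ on $[k+1,d]$ with $\mu_k$ and
$\mu_{d-k}$ feasible trees, and put $s=(s',0,s'')$. The flow of a feasible tree
$T$ vanishes between the two intervals. On each interval its support is a
forest, and any spanning tree of the interval which contains this forest is
feasible. By genericity the forest is that whole tree. So $T$ consists of a
feasible tree for $s'$, a feasible tree for $s''$, and one arc joining them.
Hence $s$ has at most $\mu_d$ feasible trees.

The flow of a tree on each of its arcs is a non-zero linear form in $s$. Move
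$s$ slightly, to a positive rational point where none of these forms vanishes.
This point is generic, and infeasible trees remain infeasible. Clearing
denominators gives the required integer vector.

\emph{The estimate.} For $1\le k<d$, induction gives
\[
k(d-k)\mu_k\mu_{d-k}\ \ge\ \frac{4^{d-2}}{k(d-k)}\ \ge\ \frac{4^{d-1}}{d^2}.
\]
If $d$ is a power of two and $k=d/2$, both inequalities are equalities.
\end{proof}

\end{document}
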